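# A √ϑ LOWER BOUND FOR RANDOMIZED ALGORITHMS ON PRE-CONDITIONED CONIC SYSTEMS OVER A LOG-DETERMINANT CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni and Freund showed that a strictly feasible system $Ax=0$, $x\in C\setminus\{0\}$ with $m$ equations can be projectively pre-conditioned to have symmetry $\Omega(1/m)$. It is then solved in $O(\sqrt\vartheta\ln(\vartheta m))$ Newton steps, where $\vartheta$ is the barrier parameter of $C$. We prove that the remaining factor $\sqrt\vartheta$ cannot be removed in general, even by randomization. We consider algorithms that know $C$ and compute freely, but access $A$ only through exact weighted least-squares solves, each with one right-hand side and any positive definite weight matrix. For an explicit family of log-determinant cones of dimension polynomial in $\vartheta$, every such algorithm needs $\Omega(\sqrt\vartheta)$ solves, on systems whose symmetry is already at least $1/m$. This is tight up to a factor $\ln\vartheta$. For the semidefinite cone of order $r$ we obtain the weaker bound $r^{\Omega(1)}$. The proof rests on the fact that an exact solve on a uniformly random subspace produces a nearly uniformly distributed direction, whatever the weights.

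## 1. Introduction

This paper concerns the number of linear systems that must be solved to find a solution of

$$F:\qquad Ax=0,\quad x\in C\setminus\{0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $C$ is a regular convex cone. Given $\bar s\in\operatorname{int}C^*$, Belloni and Freund [2] measure the behavior of $F$ by

$$\operatorname{sym}(0,H_{\bar s}):=\max\{\alpha:-\alpha H_{\bar s}\subset H_{\bar s}\},\qquad H_{\bar s}:=\{Ax:x\in C,\ \bar s^Tx=1\}.$$

If $C$ has a $\vartheta$-logarithmically homogeneous self-concordant barrier, their Theorem 2 solves $F$ in at most

$$\left\lceil 9\sqrt\vartheta\,\ln\!\big(11\vartheta\,(1+1/\operatorname{sym}(0,H_{\bar s}))\big)\right\rceil\tag{2}$$

Newton steps. For strictly feasible systems, they also use a random walk to find a new normalization with symmetry $\Omega(1/m)$. This removes the conditioning from (2) and leaves essentially $\sqrt\vartheta$.

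Could some other pre-conditioner, or some other use of randomness, remove $\sqrt\vartheta$ too? There are reasons to hope so. Lee and Sidford [9] use randomized reweighting to replace the number of inequalities of a linear program by its rank. Fewer solves than the barrier parameter suggests also suffice for approximate maximum flow [6] and for $\ell_p$ regression [4]. We show that for general cones the answer is no.

Section 2 defines the model and the cone. Section 3 states the lower bounds and constructs the hard systems, by planting a chain of nearly low-rank matrices in a random subspace. Section 4 analyzes what exact solves reveal about a random subspace. Section 5 uses this analysis to show that each solve uncovers at most three links of the chain. Section 6 discusses the limits of the results.

The classical lower bounds for interior-point methods restrict the iterates, either to short steps [14] or to a neighborhood of a central path [1, 17]. We make no such restriction. The closest bounds for unrestricted algorithms count matrix-vector products: see [3, 7, 15, 16] for randomized algorithms in linear algebra, and [8] for deterministic algorithms in matrix games. They do not apply here, because a single solve can be worth $\Omega(n)$ products [3]. We borrow two ideas from that literature: hiding a chain in random directions [12, 18], and bounding truncated likelihood ratios for a planted low-rank signal [16].

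### 1.1. Notation and Standard Facts

We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm. On the space $\mathbb S^p$ of symmetric matrices these are the trace product and the Frobenius norm. The operator norm is $\|\cdot\|$. For $\Theta\in\mathbb R\times\mathbb S^p$, $\|\Theta\|_3$ is the Schatten 3-norm of its matrix part, so $\|\Theta\|_3\le|\Theta|$.

For $G\succ0$ and a subspace $L$, $\det(G|_L)$ is the determinant of the form $G$ in an orthonormal basis of $L$. The sum of the principal $\nu\times\nu$ minors of $G$ is $e_\nu(G)$. In estimates, $\kappa$ denotes an absolute constant that may change from line to line.

We use three published facts.

- **Concentration** [10]. A 1-Lipschitz function of a uniform point of $S^{N-1}$ or $SO(N)$ differs from its mean by more than $s$ with probability at most $2e^{-Ns^2/\kappa}$.
- **Images of a uniform subspace** [5]. Let $L_0\subset\mathbb R^N$ be uniform of dimension $N/2$, let $g\succ0$, and put $Q=g^{-2}$. With respect to the uniform law, $gL_0$ has density
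$$\rho_Q(L)=(\det Q)^{N/4}\det(Q|_L)^{-N/2}.\tag{3}$$
- **Milnor's bound** [11]. The common real zeros of polynomials of degree at most $D$ in two variables form at most $D(2D-1)$ connected components.

## 2. Linear Solves and a Log-Determinant Cone

### 2.1. The Model

Let $L$ be the null space of $A$. A *solve* takes $G\succ0$ and $q\in\mathbb R^n$, and returns the unique pair satisfying

$$x\in L,\qquad y\in L^\perp,\qquad x+G^{-1}y=q.\tag{4}$$

Equivalently, $y=A^Tv$, where $(AG^{-1}A^T)v=Aq$.

An *algorithm* knows $C$, $\bar s$ and $m$. It chooses each query, and finally an output vector, as an arbitrary measurable function of earlier answers and of its own random bits. Answers are exact, and the condition number of $G$ is unrestricted.

The model does not depend on coordinates. For invertible $g$, the answer to the query $(g^TGg,\,g^{-1}q)$ on $g^{-1}L$ is $(g^{-1}x,\,g^Ty)$.

**Remark 1.** A Newton step of [2] costs three solves. In the notation of system (11) there, take $G$ to be the barrier Hessian and $q=\bar x,\ G^{-1}\nabla f,\ G^{-1}\bar s$. The two remaining scalar equations determine how to combine the answers.

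**Remark 2.** Suppose the rows of $A$ are a uniformly random orthonormal basis of $L^\perp$. Then each product $Ax$ or $A^Tv$ can be simulated by one solve with $G=I$. Indeed, the isometry $A:L^\perp\to\mathbb R^m$ can be sampled one direction at a time, by projecting either $x$ or a Gaussian vector onto $L^\perp$. Our bounds therefore also cover algorithms that use such products, as the random walk of [2] does, with each product counted as one solve.

### 2.2. The Cone

For $U\in\mathbb S^p$ with $I+U\succ0$, let $f(U):=\operatorname{tr}U-\ln\det(I+U)$. This is twice the Kullback–Leibler divergence of $N(0,I+U)$ from $N(0,I)$. For $\Delta\ge9$ define

$$K:=\{U:\ I+U\succ0,\ f(U)\le\Delta\},\qquad C_{p,\Delta}:=\{(\tau,\tau U):\ \tau\ge0,\ U\in K\}.$$

We normalize by $\bar s^T(\tau,U)=\tau$. The following is proved in the Appendix.

**Proposition 1.** *Every $U\in K$ satisfies $|U|\le2\Delta$. For every $p$, the cone $C_{p,\Delta}$ has a closed-form logarithmically homogeneous self-concordant barrier with $\vartheta=12800\,\Delta$.*

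## 3. Lower Bounds on the Number of Solves

**Theorem 1.** *For every sufficiently large $\Delta$ there are $p\le\Delta^{O(1)}$ and a distribution of systems (1) over $C_{p,\Delta}$ with the following properties.*

*(i) Almost surely, $\operatorname{sym}(0,H_{\bar s})\ge1/(16\Delta)\ge1/m$.*

*(ii) Any randomized algorithm that makes at most $\sqrt\Delta/10$ solves outputs a solution with probability at most $8/\sqrt\Delta$.*

By (2), Remark 1 and Proposition 1, these systems can be solved deterministically with $O(\sqrt\vartheta\ln\vartheta)$ solves. Theorem 1 says that $\Omega(\sqrt\vartheta)$ solves are necessary, although the systems already have the symmetry that projective pre-conditioning guarantees.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $r$ there is a distribution of systems (1) over the semidefinite cone $\mathbb S^r_+$, with $\bar s=I$ and $\operatorname{sym}(0,H_{\bar s})\ge1/m$, on which any randomized algorithm making at most $r^c$ solves succeeds with probability at most $1/10$.*

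### 3.1. The Random System

Let $\ell$ be a large integer and put $M:=\ell^3$. Let $p$ be the least integer with $p\equiv1\pmod 4$ and $p\ge\ell^{c_0}$. The absolute constant $c_0$ is chosen after all other exponents in the paper, and $\ell$ is then taken large. In particular $p\le e^\ell$.

Identify $(\tau,U)$ with the vector $(2\ell\tau,U)\in\mathbb R\times\mathbb S^p=\mathbb R^n$. The dimension $n=1+p(p+1)/2$ is even.

Draw a uniformly random orthonormal system $v_1,w_1,\dots,v_\ell,w_\ell$ in $\mathbb R^p$. Let $\Pi_t$ be the projector onto the orthogonal complement of the first $t-1$ pairs, and let $p_t=p-2t+2$ be its rank. Define $\sigma_0:=(1,0)\in\mathbb R^n$ and, for $1\le t\le\ell$, the matrices

$$d_t:=\frac{v_tv_t^T-w_tw_t^T}{\sqrt2},\qquad \sigma_t:=\frac{v_tv_t^T+w_tw_t^T-2\Pi_t/p_t}{\sqrt{2-4/p_t}}.$$

Both are traceless and supported on the range of $\Pi_t$, where all earlier ones act as scalars. Hence the *chain vectors* $\sigma_0,d_1,\sigma_1,\dots,d_\ell,\sigma_\ell$ are orthonormal.

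The *links* are $E_t:=\operatorname{span}(\sigma_{t-1},d_t)$ for $t\le\ell$, and $E_{\ell+1}:=\operatorname{span}(\sigma_\ell)$. Let $R$ be the symmetric operator that exchanges $\sigma_{t-1}$ with $d_t$ for each $t$, fixes $\sigma_\ell$, and vanishes on the orthogonal complement of the links. Draw an independent uniform subspace $L_0$ of dimension $n/2$, and set

$$L:=e^{\mu R}L_0,\qquad\mu:=\ln M.\tag{5}$$

The idea is as follows. Membership in $L$ nearly forces $d_t\cdot x=\sigma_{t-1}\cdot x$. When $\tau=1$, membership in the cone nearly forces $\sigma_t\cdot x\ge d_t\cdot x-\sqrt2$. So the value $\sigma_0\cdot x=2\ell$ is passed along the whole chain. A solve can find $d_t$ from $\sigma_{t-1}$. But $\sigma_t$ is essentially the matrix absolute value of $d_t$, and a weight matrix chosen in advance cannot perform this nonlinear step.

Both theorems follow from the next two propositions.

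**Proposition 2.** *With probability at least $1-1/\ell$, the following both hold.*

*(a) $L$ contains a point with $\tau=1$ whose matrix part $U_1$ is within distance $1/4$ of $U_0:=2\sqrt2\,\ell\sum_tv_tv_t^T$.*

*(b) Every $x\in L$ with $\tau=1$, $I+U\succeq0$ and $|U|\le20\ell^2$ satisfies $d_\ell\cdot x>|x|/\ell^2$.*

**Proposition 3.** *If an algorithm makes $T\le(\ell-1)/3$ solves on the subspace (5), then its output $x^{\rm out}$ satisfies $|d_\ell\cdot x^{\rm out}|>|x^{\rm out}|/\ell^2$ with probability at most $1/\ell$.*

### 3.2. Proofs of Theorems 1 and 2

**Proof of Theorem 1:** Take $\ell=\lfloor\sqrt\Delta/3\rfloor$, and condition (5) on the event of Proposition 2. Since $2\Delta\le20\ell^2$, part (b) applies to every solution, after scaling. By Proposition 3, the probability of success is at most $2/\ell\le8/\sqrt\Delta$. This proves (ii).

If $|E|\le1/2$, then $f(U_0+E)\le\operatorname{tr}U_0+f(E)\le2\sqrt2\,\ell^2+1\le\Delta$. So $K$ contains the ball of radius $1/4$ about $U_1$, and $K$ has diameter at most $4\Delta$.

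Let $x$ be the point in (a), and let $\alpha=1/(16\Delta)$. For each $z$ in the cone with $\bar s^Tz=1$, the point $z'=x-\alpha(z-x)$ is in the cone and satisfies $\bar s^Tz'=1$ and $Az'=-\alpha Az$. Since $m=n/2\ge16\Delta$, this proves (i). □

**Proof of Theorem 2:** Take the largest $\ell$ with $p+n\le r$, so that $\ell\ge r^{\Omega(1)}$. Let $u$ be the coordinate vector of $U$ in an orthonormal basis of $\mathbb S^p$. Define an injective linear map into $\mathbb S^r$ by

$$\iota(\tau,U):=\operatorname{diag}\left(\tau I+U,\ \begin{pmatrix}20\ell^2\tau&u^T\\u&20\ell^2\tau I\end{pmatrix},\ \tau I\right).$$

Use the null space $\iota(L)$, conditioned as before. A solve on $\iota(L)$ reduces to one solve on $L$ with weight $\iota^TG\iota$. Proposition 2(b) applies, after scaling, to every nonzero $x\in L$ with $\iota(x)\succeq0$. So $\lfloor(\ell-1)/3\rfloor$ solves succeed with probability at most $2/\ell$.

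The matrix $X=\frac43\iota(1,U_1)\in\iota(L)$ satisfies $I\preceq X\preceq60\ell^2I$. Put $\alpha=1/\operatorname{tr}X$. If $Z\succeq0$ has trace one, then $Z'=\alpha(X-Z)+\alpha^2X\succeq0$ has trace one and $AZ'=-\alpha AZ$. The symmetry is therefore at least $1/(60\ell^2r)$. This is at least $1/m$, because $m\ge r^2/2$. □

**Proof of Proposition 2:** Put

$$x^*:=2\ell\Big(\sigma_0+\sum_{t=1}^\ell(d_t+\sigma_t)\Big),\qquad y^*:=\sum_{t=1}^\ell(\sigma_{t-1}-d_t).$$

Then $Rx^*=x^*$ and $Ry^*=-y^*$. Let $R_0$ be the reflection in $L_0$. Its entries in any fixed orthonormal basis have second moment at most $2/n$. By Markov's inequality, with probability at least $1-1/\ell$, the components of $R_0x^*$ and $R_0y^*$ in the span of the links have norms at most $|x^*|/M$ and $|y^*|/M$. In that case the vectors

$$x':=M^{-1}e^{\mu R}(x^*+R_0x^*)\in L,\qquad y':=M^{-1}e^{-\mu R}(y^*-R_0y^*)\in L^\perp$$

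satisfy $|x'-x^*|\le2|x^*|/M=O(\ell^{-3/2})$ and $|y'-y^*|\le2|y^*|/M=O(\ell^{-5/2})$.

Up to errors of norm $O(p^{-1/2})$, we have $\sigma_t+d_t=\sqrt2\,v_tv_t^T$ and $\sigma_t-d_t=\sqrt2\,w_tw_t^T$. Rescaling $x'$ to $\tau=1$ therefore gives a matrix part within $O(1/\ell)$ of $U_0$. This proves (a).

For $x$ as in (b), we have $|x|\le21\ell^2$ and $|y^*\cdot x|=|(y^*-y')\cdot x|\le1$. Also $(\sigma_t-d_t)\cdot x\ge-3/2$, since $w_t^TUw_t\ge-1$. Hence

$$d_\ell\cdot x=\sigma_0\cdot x+\sum_{t=1}^{\ell-1}(\sigma_t-d_t)\cdot x-y^*\cdot x\ \ge\ \ell/2\ >\ |x|/\ell^2.\qquad\square$$

Proposition 3 is proved in Section 5.

## 4. What Exact Solves Reveal About a Random Subspace

Let $\mathcal T_k=(x_i,y_i)_{i\le k}$ be the transcript of the first $k$ solves. Call an algorithm *smoothed* if $G_k$ is a function of $\mathcal T_{k-1}$, the vector $q_k$ is drawn from a density determined by $\mathcal T_{k-1}$, and the output is a function of $\mathcal T_T$. In this section the algorithm is smoothed and $k\le T<\ell/3$.

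Let $X_k$ and $Y_k$ be the spans of the $x_i$ and of the $y_i$ for $i\le k$, and let $W_k:=(X_k+Y_k)^\perp$. Let $\bar x_k,\bar y_k$ be the projections of $x_k,y_k$ onto $W_{k-1}$. They are almost surely nonzero. Their normalizations $\hat x_k,\hat y_k$ form orthonormal bases of $X_T$ and $Y_T$. Define the orthonormal vectors

$$a_k:=(\hat x_k+\hat y_k)/\sqrt2,\qquad\omega_k:=(\hat x_k-\hat y_k)/\sqrt2.$$

Each solve reduces to a solve in the unexplored space. Fix $X=X_k$, $Y=Y_k$ and $W=W_k$. Then $L=X\oplus\bar L$ with $\bar L\subset W$. For $G\succ0$, let $\bar G$ be the form on $W$ given by $w\mapsto\min_{x\in X}(w+x)^TG(w+x)$. This is a Schur complement, so

$$\det(G|_L)=\det(G|_X)\det(\bar G|_{\bar L}).\tag{6}$$

Pairing the identity $y=G(q-x)$ with the minimizing vectors $w+x$ shows that the next answer satisfies

$$\bar x_{k+1}+\bar G^{-1}\bar y_{k+1}=\bar q.\tag{7}$$

Here $\bar q$ is the image of $q$ under a linear map onto $W$ that is determined by $G$, $X$ and $Y$.

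**Lemma 1.** *Let $L$ be a uniform subspace of dimension $\nu$ in $\mathbb R^{2\nu}$, where $2\nu\le n$. Then $\mathsf E\det(G|_L)=e_\nu(G)/\binom{2\nu}{\nu}$, and for all $G_1,\dots,G_k\succ0$,*

$$(en)^{-2k}\ \le\ \frac{\mathsf E\prod_i\det(G_i|_L)}{\prod_i\mathsf E\det(G_i|_L)}\ \le\ (en)^{k^2}.$$

*Proof.* For the first claim, average the principal minors of $G$ in a random orthonormal basis.

Now write $L$ as the range of a standard Gaussian $2\nu\times\nu$ matrix $B$. Apply the Cauchy–Binet formula in an eigenbasis of $G$. It shows that $\delta_G:=\det(G|_L)/\mathsf E\det(G|_L)$ is a convex combination of the variables

$$\delta_S=\tbinom{2\nu}{\nu}\det(B_S)^2/\det(B^TB),$$

where $B_S$ ranges over the $\nu\times\nu$ submatrices of $B$.

Multiplying $\delta_S$ by the independent mean-one variable $\det(B^TB)/\mathsf E\det(B^TB)$ gives $\det(B_S)^2/\nu!$. The latter is distributed as $\prod_{j\le\nu}\chi_j^2/j$, with independent factors. We have $\mathsf E(\chi_j^2/j)^k\le e^{k^2/j}$ and $\mathsf E\ln(\chi_j^2/j)\ge-2/j$. Therefore

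$$(\mathsf E\delta_S^k)^{1/k}\le(en)^k,\qquad\mathsf E\ln\delta_S\ge-2\ln(en).$$

Both inequalities pass to convex combinations, and so hold for $\delta_G$. Hölder's inequality now gives the upper bound, and Jensen's inequality gives the lower bound. □

The next lemma is the main tool. Its second part holds uniformly over all weight matrices.

**Lemma 2.** *Suppose $L$ is uniform of dimension $n/2$, and condition on $\mathcal T_k$.*

*(i) $L$ has density proportional to $J(L):=\prod_{i\le k}\det(G_i|_L)$ with respect to the uniform law on $\{L:X_k\subset L\subset Y_k^\perp\}$.*

*(ii) $\omega_{k+1}$ has density at most $e^{\ell^4}$ with respect to the uniform law on the unit sphere of $W_k$.*

*Proof.* The map $(x,y)\mapsto x+G^{-1}y$ on $L\times L^\perp$ has Jacobian $\det(G^{-1}|_{L^\perp})=\det(G|_L)/\det G$. So, given $L$, the transcript has density $\psi(\mathcal T_k)J(L)$ with respect to Lebesgue measure on $(L\times L^\perp)^k$, where $\psi$ does not depend on $L$.

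The uniform law of $L$, combined with this Lebesgue measure, is orthogonally invariant. Under this combined measure, $L$ given $\mathcal T_k$ is therefore uniform on the stated set. This proves (i).

For (ii), use (6) and (7) to work in $W_k$, whose dimension we call $2\nu$, and drop the bars. The next query is $(G,q)$, where $q$ has a density $\gamma$.

For an orthonormal pair $(\hat x,\hat y)$, let $\mathsf E'$ denote the uniform average over subspaces that contain $\hat x$ and are orthogonal to $\hat y$. Let $G'$ be the form obtained from $G$ on $\{\hat x,\hat y\}^\perp$ by minimizing over multiples of $\hat x$, as in (6). Then

$$\mathsf E'\det(G|_L)=(\hat x^TG\hat x)\,e_{\nu-1}(G')\Big/\tbinom{2\nu-2}{\nu-1}.\tag{8}$$

In an orthonormal basis that extends $(\hat x,\hat y)$, the numerator is the sum of the principal $\nu\times\nu$ minors of $G$ that include $\hat x$ and omit $\hat y$. Thus (8) is at most four times the uniform average $\mathsf E\det(G|_L)$. The same holds for each $G_i$. Applying Lemma 1 to both $\mathsf E'$ and $\mathsf E$ gives

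$$\frac{\mathsf E'[J\det(G|_L)]}{\mathsf EJ}\le b_k\,\mathsf E'\det(G|_L),\qquad b_k:=4^k(en)^{(k+1)^2+2k}.$$

Write the answer as $(r\hat x,s\hat y)$, with $\hat x=(a+\omega)/\sqrt2$ and $\hat y=(a-\omega)/\sqrt2$. For fixed $\omega$, define $\Psi(r,s,a):=r\hat x+sG^{-1}\hat y$, where $r,s>0$ and $a$ ranges over the unit sphere of $\omega^\perp$. By polar coordinates in $L$ and $L^\perp$, the density of $\omega$ is at most

$$b_k\,\frac{|S^{\nu-1}|^2}{|S^{2\nu-2}|}\int\gamma(\Psi)\,(rs)^{\nu-1}\,\frac{\mathsf E'\det(G|_L)}{\det G}\;dr\,ds\,da,\tag{9}$$

where $|S^j|$ and $da$ denote surface measure.

We have $G\,d\Psi=G\hat x\,dr+\hat y\,ds+(rG+sI)\,da/\sqrt2$, where $da$ is orthogonal to $\hat x$ and $\hat y$. Expanding along $\hat y$ and taking a Schur complement gives

$$|\det\Psi'|=2^{1-\nu}\,(\hat x^TG\hat x)\,\det(rG'+sI)/\det G>0.$$

Moreover $\det(rG'+sI)\ge(rs)^{\nu-1}e_{\nu-1}(G')$. By (8), the quantity (9) is therefore at most

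$$b_k\cdot\frac{2^{\nu-1}|S^{\nu-1}|^2}{|S^{2\nu-2}|\binom{2\nu-2}{\nu-1}}\cdot\int\gamma(\Psi)\,|\det\Psi'|.$$

The middle factor is $O(\sqrt\nu)$ by Stirling's formula. The integral is at most the largest number of preimages of a point under $\Psi$.

If $\Psi(r,s,a)=q$, then $a=(rG+sI)^{-1}\big(\sqrt2\,Gq-(rG-sI)\omega\big)$. After clearing denominators, the conditions $a\cdot\omega=0$ and $|a|^2=1$ are polynomial equations in $(r,s)$ of degree at most $2n$. Preimages are isolated because $\det\Psi'\ne0$, so Milnor's bound allows at most $8n^2$ of them. Since $\ln(en)\le3\ell$, the resulting bound is less than $e^{\ell^4}$. □

**Lemma 3.** *Let $M^{-1}I\preceq g\preceq MI$ and $\operatorname{rank}(g-I)\le2\ell+1$. With respect to its law on the input $L_0$, the law of $\mathcal T_k$ on the input $gL_0$ has density at most*

$$e^{\ell^4}\big[\det(g^{-2}|_{X_k})\det(g^2|_{Y_k})\big]^{-n/4}.$$

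*Proof.* Put $Q=g^{-2}$. By the proof of Lemma 2(i), the density equals $\mathsf E[J\rho_Q]/\mathsf EJ$, where $\bar L$ is uniform in $W$. By (6), we may replace $J$ by $\prod_i\det(\bar G_i|_{\bar L})$.

Equation (6), applied to the subspace $Y^\perp$, gives $\det Q\,\det(Q^{-1}|_Y)=\det(Q|_X)\det\bar Q$. Substituting this and (6) into (3), we obtain

$$\rho_Q(L)=\big[\det(Q|_X)\det(Q^{-1}|_Y)\big]^{-n/4}(\det\bar Q)^{k/2}\,\frac{\rho_{\bar Q}(\bar L)}{\det(\bar Q|_{\bar L})^k}.$$

The operator $\bar g:=\bar Q^{-1/2}$ has spectrum in $[1/M,M]$. It is the identity on $W\cap\ker(g-I)$, so at most $2\ell+1$ of its eigenvalues differ from one. In particular $(\det\bar Q)^{k/2}\le M^{(2\ell+1)k}$.

Since $\rho_{\bar Q}$ is the density of $\bar g\bar L$,

$$\mathsf E\Big[\rho_{\bar Q}(\bar L)\prod_i\frac{\det(\bar G_i|_{\bar L})}{\det(\bar Q|_{\bar L})}\Big]=\mathsf E\prod_i\det(\bar g\bar G_i\bar g|_{\bar L}).$$

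In an eigenbasis of $\bar g$, each principal minor of $\bar g\bar G_i\bar g$ is at most $M^{2(2\ell+1)}$ times the corresponding minor of $\bar G_i$. By Lemma 1, the last expectation is thus at most $(en)^{k^2+2k}M^{2(2\ell+1)k}\,\mathsf EJ$. The extra factors together are less than $e^{\ell^4}$. □

## 5. The End of the Chain Stays Hidden

### 5.1. Overlaps and a Change of Measure

We run a smoothed algorithm on the subspace (5), and write $\mathsf P$ for the resulting probability. Let $P_j$ be the projector onto $Z_j:=E_{j+1}\oplus\dots\oplus E_{\ell+1}$. Define the *overlap*

$$o_k(j):=\sqrt n\,\max\{|P_jx|:\ x\in X_k\cup Y_k,\ |x|\le1\}.$$

Let $\mathcal F_j$ be generated by the first $j$ pairs $(v_t,w_t)$. At level $j$, we call the vectors $d_t,\sigma_t$ with $t>j$ *hidden*. Together with $\sigma_j$ they form an orthonormal basis of $Z_j$.

Write $e^{\mu R}=g_0g$, where $g=e^{\mu RP_j}$. The factor $g_0$ is $\mathcal F_j$-measurable. By *view $j$* we mean the change of coordinates $(x,y)\mapsto(g_0^{-1}x,g_0y)$. Given $\mathcal F_j$, view $j$ shows a smoothed algorithm running on $gL_0$.

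The *full view* uses $e^{\mu R}$ in place of $g_0$. Given all the pairs, it shows a smoothed algorithm running on $L_0$. Passing to any view changes overlaps by a factor of at most $M^2$.

Let $\mathsf Q_j$ be the law under which the algorithm of view $j$ runs on $L_0$ instead of $gL_0$. Under $\mathsf Q_j$, given $\mathcal F_j$, the hidden vectors are independent of the transcript and of the next query.

In view $j$, define

$$\beta:=\big(\sqrt n\,P_j\omega_i\big)_{i\le k},\qquad\beta':=\big(\sqrt n\,P_j(\cosh\mu\;\omega_i-\sinh\mu\;Ra_i)\big)_{i\le k}.$$

Fix a constant $c$. We claim that on the event $o_k(j)\le\ell^c$, the laws of the pairs and of $\mathcal T_k$ satisfy

$$\frac{d\mathsf P}{d\mathsf Q_j}\le2\exp\Big(\ell^4+\tfrac12|\beta|^2-\tfrac12|\beta'|^2\Big),\qquad|\beta|^2\le\ell^{2c+13}.\tag{10}$$

The second inequality follows from the definition of overlap. For the first, the two matrices in Lemma 3 have the form $I+E$ with $|E|\le\ell^{2c+19}/n$. So $\ln\det(I+E)\ge\operatorname{tr}E-|E|^2$, and $n|E|^2$ is negligible. Since $\hat x_i\cdot\hat y_i=0$, the two traces add up to

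$$\sum_i\big(|g^{-1}\hat x_i-g\hat y_i|^2-|\hat x_i-\hat y_i|^2\big)=\tfrac2n\big(|\beta'|^2-|\beta|^2\big).$$

This proves (10).

### 5.2. Proof of Proposition 3

We need three lemmas. The first describes the distribution of a single pair. The second says that one solve cannot pass through many links. The third says that the small overlaps it leaves behind do not build up from one solve to the next.

**Lemma 4.** *Condition on $\mathcal F_{t-1}$.*

*(i) If $\|\Theta\|_3,\|\Theta'\|_3\le1/20$, then*
$$\mathsf E\exp\big(\sqrt n\,(\Theta\cdot d_t+\Theta'\cdot\sigma_t)\big)\le\exp\big((\tfrac12+\kappa\ell/p)(|\Theta|^2+|\Theta'|^2)+\kappa\big).$$

*(ii) If $|u|\le1$ and $z\in\{d_t,\sigma_t\}$, then $\sqrt n\,|u\cdot z|>s$ has probability at most $\kappa e^{-s/20}$.*

*(iii) If $S$ is an operator on $\mathbb R^n$ with $\|S\|\le1$, then $\sqrt p\,|\sigma_t\cdot Sd_t|>s$ has probability at most $2e^{-s^2/\kappa}$.*

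**Lemma 5.** *There is an absolute constant $c_1\ge14$ such that, for $k<T$ and $j\le\ell-2$,*
$$\mathsf P\big(o_k(j)\le\ell^{14},\ \ o_{k+1}(j+2)>\ell^{c_1}\big)\le1/n.$$

**Lemma 6.** *For $k\le T$ and $j<\ell$,*
$$\mathsf P\big(o_k(j)\le\ell^{c_1},\ \ o_k(j+1)>\ell^{14}\big)\le2/n.$$

**Proof of Proposition 3:** First let the algorithm be smoothed. Start from $o_0(0)=0$ and apply Lemmas 5 and 6 alternately. Except with probability $3T/n$, we get $o_k(3k)\le\ell^{14}$ for all $k\le T$.

On the event $o_T(3T)\le\ell^{14}$, the density in (10) is at most $e^{\ell^{41}}$, and $d_\ell$ is hidden at level $3T$. Apply Lemma 4(ii) under $\mathsf Q_{3T}$ with $s=\ell^{42}$. Outside a further event of $\mathsf P$-probability $1/n$,

$$|d_\ell\cdot x^{\rm out}|\le\ell^{42}|x^{\rm out}|/\sqrt n\le|x^{\rm out}|/\ell^2.$$

The total exceptional probability is at most $\ell/n\le1/\ell$.

For a general algorithm, we may fix its random bits by averaging. By the theorems of Lusin and Tietze, we may replace the maps that give $\ln G_k$, $q_k$ and $x^{\rm out}$ by continuous maps, changing the run only with arbitrarily small probability.

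Now add to each $q_k$ an independent Gaussian vector of scale $\varepsilon$. This gives a smoothed algorithm. Answers are continuous in $(G,q)$, so its output converges almost surely to the unperturbed output as $\varepsilon\to0$. The inequality in the proposition is an open condition, so Fatou's lemma transfers the bound. □

**Proof of Lemma 4:** Let $v$ be uniform on $S^{N-1}$, and let $B$ be symmetric and traceless with $\|B\|_3\le1/4$. Write a standard Gaussian vector as $\xi=|\xi|v$. Jensen's inequality in $|\xi|^2$ gives

$$\mathsf Ee^{Nv^TBv}\le\mathsf Ee^{\xi^TB\xi}=\det(I-2B)^{-1/2}\le e^{|B|^2+1}.\tag{11}$$

Replace $\Theta,\Theta'$ by the traceless parts of their compressions to the range of $\Pi_t$. This leaves the exponent in (i) unchanged, does not increase $|\cdot|$, and at most doubles $\|\cdot\|_3$. The exponent becomes $p\,v_t^TB_+v_t+p\,w_t^TB_-w_t$, where

$$B_\pm=\frac{\sqrt n}{p}\Big(\frac{\Theta'}{\sqrt{2-4/p_t}}\pm\frac{\Theta}{\sqrt2}\Big),\qquad|B_+|^2+|B_-|^2\le\Big(\frac12+\frac\kappa p\Big)\big(|\Theta|^2+|\Theta'|^2\big).$$

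Given $v_t$, the vector $w_t$ is uniform on the unit sphere of a space of dimension $p_t-1$. The trace of $B_-$ on that space is $-v_t^TB_-v_t$, so removing it changes the exponent by $O(1)$. Apply (11) first to $w_t$ and then to $v_t$, using $p/(p_t-1)=1+O(\ell/p)$. This proves (i).

Part (ii) follows from (i), applied to $\pm u/20$, and Markov's inequality. In (iii), the function is $O(1)$-Lipschitz in $(v_t,w_t)$. It has mean zero, because exchanging $v_t$ and $w_t$ reverses its sign. Concentration gives the bound. □

**Proof of Lemma 5:** Work in view $j$, on the event $o_k(j)\le\ell^{14}$. Write $\eta$ for any bound of the form $\ell^{O(1)}/\sqrt n$, and $\delta$ for any bound of the form $\ell^{O(1)}/\sqrt p$. The exponents are absolute and do not depend on $c_0$.

Let $\bar x,\bar y,\bar G,\bar q$ be as in (7) for solve $k+1$. For $\lambda>0$, define the Cayley transform

$$S_\lambda:=(\lambda I+\bar G)^{-1}(\lambda I-\bar G),$$

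extended by zero on $W_k^\perp$. It is symmetric and $\|S_\lambda\|\le1$. Let $u_\lambda$ be the unit vector along $(\lambda I+\bar G)^{-1}\bar G\bar q$. Let $\bar x',\bar y',\omega'$ denote $\bar x_{k+1},\bar y_{k+1},\omega_{k+1}$ in the full view.

*Step 1: estimates valid for all $\lambda$.* Outside an event of probability $1/n$, the following hold for all $\lambda>0$ and all distinct chain vectors $z,z'\in Z_j$.

- (a) If $z$ is hidden, then $|z\cdot u_\lambda|\le\eta$.
- (b) If $\{z,z'\}=\{d_t,\sigma_t\}$ for some $t$, then $|z\cdot S_\lambda z'|\le\delta$. Otherwise $|z\cdot S_\lambda z'|\le\eta$.
- (c) $|z\cdot\omega'|\le\eta$ and $|S_\lambda z\cdot\omega'|\le\eta$.

To see this, use an eigenbasis of $\bar G$. Each eigenvalue of $S_\lambda$ is monotone in $\lambda$. Each coordinate of $u_\lambda$ has constant sign, and its square is a rational function of degree $O(n)$. So both curves have length $n^{O(1)}$, and it suffices to treat $1/n$-nets of them, of size $n^{O(1)}=e^{O(\ell)}$. The net for $S_\lambda$ depends only on $\mathcal F_j$ and $\mathcal T_k$.

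For (a) and (b), apply Lemma 4(ii) and (iii) under $\mathsf Q_j$ with $s=\ell^{42}$. When $z$ and $z'$ come from different pairs, condition on the pairs that precede the later one. Then multiply by the bound $e^{\ell^{41}}$ from (10). That bound remains valid when $q_{k+1}$ is adjoined to $\mathcal T_k$, because the law of $q_{k+1}$ given $\mathcal F_j$ and $\mathcal T_k$ does not depend on the input.

For (c), condition on all the pairs and on $\mathcal T_k$. Then apply Lemma 2(ii) in the full view, together with concentration on the sphere.

*Step 2: two relations.* Choose $\lambda=|\bar y'|/|\bar x'|$, and set

$$\varrho:=\lambda|\bar x|+|\bar y|,\qquad a:=(\lambda\bar x+\bar y)/\varrho,\qquad b:=(\lambda\bar x-\bar y)/\varrho.$$

Then $|a|,|b|\le1$, and (7) becomes

$$a=S_\lambda b+\alpha u_\lambda\quad\text{for some }|\alpha|\le2.\tag{12}$$

The vector $\bar x'$ is $g^{-1}\bar x$ minus its projection onto $g^{-1}X_k$. For $x\in X_k$ we have $g^{-1}x\cdot g^{-1}\bar x=P_jx\cdot(g^{-2}-I)\bar x$. So this projection has norm at most $\eta|\bar x|$. Likewise $|\bar y'-g\bar y|\le\eta|\bar y|$. Since $\lambda\bar x'-\bar y'=\sqrt2\,|\bar y'|\,\omega'$, we obtain

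$$\tfrac12(g+g^{-1})\,b-\tfrac12(g-g^{-1})\,a=\alpha'\omega'+O(\eta)\quad\text{for some }|\alpha'|\le2M.\tag{13}$$

*Step 3: decay along the chain.* Let $a^{(t)},b^{(t)}$ be the components of $a,b$ in $E_t$, taken to be zero for $t=\ell+2$. Projecting (13) and using (c) gives

$$(I-P_j)b=\alpha'\omega'+O(\eta),\qquad|b^{(t)}|\le\tanh\mu\;|a^{(t)}|+\eta\quad(t>j).\tag{14}$$

For $t\ge j+2$, the chain vectors $z\in E_t$ are hidden. Pair (12) with each such $z$, and expand $P_jb$ in chain vectors. The diagonal term is at most $|z\cdot b|$ in absolute value. The remaining terms are bounded by (a)–(c) and the first relation in (14). This gives

$$|a^{(t)}|\le|b^{(t)}|+\delta\big(|b^{(t-1)}|+|b^{(t+1)}|\big)+\eta.$$

Combine this with (14) and $1-\tanh\mu\ge M^{-2}$. The numbers $h_t:=|a^{(t)}|+|b^{(t)}|\le2$ then satisfy

$$h_t\le\delta\,(h_{t-1}+h_{t+1})+\eta\qquad(t\ge j+2).$$

Applying this once gives $h_t\le\delta$ for $t\ge j+2$. Applying it again gives $h_t\le\eta$ for $t\ge j+3$, because $p\ge\sqrt n$. Thus $|P_{j+2}a|+|P_{j+2}b|\le\eta$.

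Finally, $|\bar x'|/|\bar x|$ and $|\bar y'|/|\bar y|$ lie in $[1/M,M]$. So $\lambda|\bar x|/\varrho$ and $|\bar y|/\varrho$ are both at least $1/(2M^2)$. Hence $P_{j+2}\hat x_{k+1}$ and $P_{j+2}\hat y_{k+1}$ have norm at most $\eta$. Together with $o_k(j)\le\ell^{14}$, this yields $o_{k+1}(j+2)\le\ell^{O(1)}$. □

**Proof of Lemma 6:** Work in view $j$. Let $\mathcal A$ be the event $o_k(j)\le\ell^{c_1}$, and put $\Lambda=\ell^{2c_1+13}$. The factor $e^{|\beta|^2/2}$ in (10) can be huge on $\mathcal A$. We show that its average has a bound that does not depend on $c_1$.

*Step 1: the $\omega_i$ are far from low rank.* Let $\mathcal B$ be the event that $\|\omega_i\|_3\le p^{-1/7}$ for all $i\le k$. A standard Gaussian vector $\xi\in\mathbb R^n$ has $\mathsf E\|\xi\|_3\le\kappa p^{5/6}$. By Jensen's inequality, so does its projection onto any subspace. A uniform unit vector of $W_{i-1}$ therefore has expected 3-norm at most $\kappa p^{-1/6}$.

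Concentration and Lemma 2(ii) give $\mathsf Q_j(\mathcal B^c)\le e^{-p}$. By (10), $\mathsf P(\mathcal A\setminus\mathcal B)\le1/n$.

*Step 2: the known direction.* Split $\beta=(\beta^0,\beta^1)$, where $\beta^0=(\sqrt n\,\sigma_j\cdot\omega_i)_i$ and $\beta^1=(\sqrt n\,z\cdot\omega_i)_{i,\,z\text{ hidden}}$.

A coordinate $s$ of a uniform unit vector in dimension $N\ge n-2k$ has density at most $\kappa\sqrt n\,e^{-(N-3)s^2/2}$ on $[-1,1]$. So $\mathsf Ee^{ns^2/2}\le\kappa\sqrt n\,e^\ell$. Applying Lemma 2(ii) at each of the $k$ solves gives

$$\mathsf E_{\mathsf Q_j}\,e^{|\beta^0|^2/2}\le e^{\ell^5}.\tag{15}$$

*Step 3: the hidden directions.* Fix $\mathcal F_j$ and a transcript in $\mathcal B$. Also fix a hidden vector $z_*$, an index $i_*\le k$ and a sign. The vector $\beta^1$ has dimension $D\le\ell^2\le\Lambda$. When $|\beta^1|^2\le\Lambda$, completing the square shows that

$$e^{|\beta^1|^2/2}\le2\,(2\pi)^{-D/2}\int_{|\xi|\le3\sqrt\Lambda}e^{\xi\cdot\beta^1-|\xi|^2/2}\,d\xi.$$

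For $\xi$ in this ball and $z$ hidden, put

$$\Theta_z:=\sum_i\xi_{z,i}\,\omega_i\ \pm\ \mathbf 1_{z=z_*}\,a_{i_*}/40.$$

Then $\|\Theta_z\|_3\le3\sqrt{k\Lambda}\,p^{-1/7}+1/40\le1/20$. The $a_i$ and $\omega_i$ are orthonormal, so $\sum_z|\Theta_z|^2=|\xi|^2+1/1600$.

Apply Lemma 4(i) to the hidden pairs, from last to first. It bounds the expectation of $\exp(\sqrt n\sum_z\Theta_z\cdot z)$ by $e^{|\xi|^2/2+\kappa\ell}$, which cancels the Gaussian weight in the integral. Therefore, averaging over the hidden pairs,

$$\mathsf E\Big[\mathbf 1_{|\beta^1|^2\le\Lambda}\;e^{|\beta^1|^2/2\,\pm\,\sqrt n\,z_*\cdot a_{i_*}/40}\Big]\le2e^{\kappa\ell}(6\sqrt\Lambda)^D\le e^{\ell^4}.\tag{16}$$

The last inequality uses $6\sqrt\Lambda\le p\le e^\ell$.

*Step 4: conclusion.* Combining (10), (15) and (16), and summing over the two signs, we get

$$\mathsf E_{\mathsf P}\Big[\mathbf 1_{\mathcal A\cap\mathcal B}\;e^{|\beta'|^2/2+\sqrt n\,|z_*\cdot a_{i_*}|/40}\Big]\le4e^{2\ell^4+\ell^5}.$$

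Apply Markov's inequality and a union bound over $(z_*,i_*)$. On $\mathcal A\cap\mathcal B$, outside an event of probability $1/n$, we have $|\beta'|\le\ell^6$ and $\sqrt n\,|z\cdot a_i|\le\ell^6$ for all hidden $z$ and all $i$.

If $z$ is a chain vector in $Z_{j+1}$, then both $z$ and $Rz$ are hidden. The definition of $\beta'$ then gives $\sqrt n\,|z\cdot\omega_i|\le2\ell^6$. So the overlap with $Z_{j+1}$ in view $j$ is at most $3\ell^7$, and $o_k(j+1)\le3M^2\ell^7\le\ell^{14}$. □

## 6. Summary and Other Matters

Projective pre-conditioning removes the effect of bad data from the bound (2). Theorem 1 shows that the remaining factor $\sqrt\vartheta$ is a real cost for some cones. On log-determinant cones of polynomial dimension, no choice of barrier, weights, step lengths or random sketches avoids it, as long as the equations are accessed through linear solves.

### 6.1. Limits of the Results

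The model counts right-hand sides, not factorizations, since a full factorization reveals $L$. The results are therefore not lower bounds on arithmetic operations.

Theorem 1 leaves a gap of $\ln\vartheta$. It does not show that the factor $\ln(1/\operatorname{sym}(0,H_{\bar s}))$ in (2) is needed.

### 6.2. The Classical Cones

The tight exponent $1/2$ is proved for $C_{p,\Delta}$ only. For the semidefinite cone, the exponent in Theorem 2 is small, because the proof needs $p$ to be a large power of $\ell$. For the nonnegative orthant we prove nothing. We do not know whether randomized algorithms need $\vartheta^{1/2-o(1)}$ exact solves on these two cones. Lemmas 1–3 do not involve the cone, and may be useful for that question.

## Appendix: A Barrier for $C_{p,\Delta}$

**Proof of Proposition 1:** The function $f$ is self-concordant, with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$. The standard lower estimate for such functions gives $f(U)\ge|U|-\ln(1+|U|)$. The right side is at least $|U|/2$ when $|U|\ge4$. So $|U|\le2\Delta$ on $K$.

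On $\operatorname{int}K$, define $\phi:=f-\Delta\ln(\Delta-f)$, and write $r=\Delta-f\in(0,\Delta]$. Along any line,

$$\phi'=\Big(1+\frac\Delta r\Big)f',\qquad\phi''=\alpha^2+\beta^2,\qquad\phi'''=\Big(1+\frac\Delta r\Big)f'''+\frac{3\Delta f''f'}{r^2}+\frac{2\Delta f'^3}{r^3},$$

where $\alpha:=\sqrt{(1+\Delta/r)f''}$ and $\beta:=\sqrt\Delta\,|f'|/r$. Using $|f'''|\le2(f'')^{3/2}$ and $\Delta\ge9$, we obtain

$$|\phi'''|\le2\alpha^3+\frac{3\alpha^2\beta+2\beta^3}{\sqrt\Delta}\le3(\phi'')^{3/2},\qquad(\phi')^2\le4\Delta\beta^2\le4\Delta\,\phi''.$$

So $4\phi$ is a self-concordant barrier for $K$ with parameter $16\Delta$.

By Proposition 5.1.4 of [13], if $\Phi$ is a self-concordant barrier for $K$ with parameter $\vartheta_0$, then $400\,(\Phi(U/\tau)-2\vartheta_0\ln\tau)$ is an $800\vartheta_0$-logarithmically homogeneous self-concordant barrier for the cone over $K$. Taking $\Phi=4\phi$ gives $\vartheta=12800\,\Delta$. □
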